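\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,parskip}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pp}{\mathbb{P}_{\psi}}
\newcommand{\Ps}{\mathbb{P}_{\theta^{\star}}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\VIS}{\mathbf{V}_{\tau}^{\mathrm{IS}}}
\newcommand{\VNCE}{\mathbf{V}_{\tau}^{\mathrm{NCE}}}
\newcommand{\xs}{\xi^{\star}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\cvd}{\stackrel{\mathcal{D}}{\rightarrow}}

\title{Noise contrastive estimation: a short proof of the comparison with MC-MLE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
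When the normalising constant of a model cannot be computed, its parameters may
still be estimated with the help of simulated data, either by Monte Carlo
maximum likelihood (MC-MLE) or by noise contrastive estimation (NCE).
\citet{rdc} proved that NCE has the smaller asymptotic variance when the
simulations are IID and their number is proportional to the sample size. We
prove this theorem, under the same assumptions, in two displayed lines. The
argument is of Gauss--Markov type. It needs no closed form for either variance
and no matrix inequality, and it gives the difference exactly. We also shorten
the proof of the underlying central limit theorems, Markov case included, by
treating the two estimators as one. Finally, we characterise equality, and we
show on a three-point model that the conjectured extension of the comparison to
MCMC sampling is false.
\end{abstract}

\section{Introduction}

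Let $Y_1,\ldots,Y_n$ be IID observations from a density
\[
f_{\theta}(x)=\frac{h_{\theta}(x)}{\Z(\theta)},\qquad
\Z(\theta)=\int_{\X}h_{\theta}\,\mathrm{d}\mu,
\]
where one can evaluate $h_\theta$ but not $\Z(\theta)$. A way to fit such an
un-normalised model is to simulate artificial data-points $X_1,\ldots,X_m$ from
a distribution $\Pp$ with density $f_\psi=h_\psi/\Z(\psi)$, and to replace the
unknown constant by a free parameter $\nu$. Write $\xi=(\theta,\nu)$ and
$r_\xi=e^{\nu}h_\theta/h_\psi$. The MC-MLE of \citet{geyer}, in the extended
form given by the Poisson transform \citep{bc}, maximises
\[
\ell^{\mathrm{IS}}(\xi)=\frac1n\sum_{i=1}^n\log r_\xi(Y_i)
-\frac1m\sum_{j=1}^m r_\xi(X_j).
\]
The NCE estimator of \citet{gh} maximises the logistic log-likelihood (here
divided by $n$)
\[
\ell^{\mathrm{NCE}}(\xi)
=\frac1n\sum_{i=1}^n\log\frac{n\,r_\xi(Y_i)}{m+n\,r_\xi(Y_i)}
+\frac1n\sum_{j=1}^m\log\frac{m}{m+n\,r_\xi(X_j)}.
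\]

\citet{rdc} showed that both estimators are asymptotically normal when
$m/n\to\tau\in(0,\infty)$ (their Theorem 4). Their main result (Theorem 5) is
that, for IID simulations, NCE has the smaller asymptotic variance in the
Loewner order. They put both variances in closed form by a block matrix
inversion. They then compare them through a matrix Jensen inequality for
$(A,B)\mapsto B^TA^{\dagger}B$, derived from generalised Schur complements.

The optimality of logistic weights has a longer history. When only a normalising
constant is unknown, it is due to \citet{bennett} and \citet{mw}. \citet{qin}
proved it within a class of unbiased estimating functions for density ratio
models; his result, as restated by \citet[Section 2]{kss}, contains the above
inequality. See also \citet{brw} on semi-parametric efficiency in case--control
studies. In the NCE literature, \citet[Theorem 3]{umk} minimise the asymptotic
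variance over a class of weights, and obtain the minimum in closed form.

Our aim is to reach the theorem of Riou-Durand and Chopin with as little
machinery as possible, and without using any of these results. For the
comparison, one observation suffices: the difference between the two influence
functions is orthogonal to $\nabla_\xi\log r_\xi$. The principle is not ours. It
is the one behind generalised least squares \citep{aitken} and optimal
estimating functions \citep{godambe}. The closest argument we know is that of
\citet[Theorem 1]{kss}, who use the same orthogonality, and the presence of an
intercept, to compare estimators of $f$-divergences. For the inequality alone,
our contribution is thus a reduction rather than a new idea: applied directly to
NCE and MC-MLE, this observation leaves nothing to compute. For asymptotic
normality, we view the two gradients as one function of $(\xi,t)$, taken at
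$t=0$ and at $t=n/m$. A single Taylor expansion and one short lemma then replace
two separate proofs, five technical lemmas and a mixing bound.

Section \ref{sec:setup} fixes the notations. Section \ref{sec:results} states
the two theorems and the case of equality. Section \ref{sec:example} gives the
counter-example for Markov chains, and Section \ref{sec:conclusion} concludes.
The proofs are in the appendix. That of the comparison (Appendix
\ref{app:main}) does not depend on the others.

\section{Set-up and notations\label{sec:setup}}

The setting is that of \citet[Section 4]{rdc}, whose labels we keep for the
assumptions. The set $\Theta\subset\R^d$ is open, and $\Pp$ dominates every
$\mathbb{P}_\theta$. The $Y_i$'s have distribution $\Ps$ and are independent of
the $X_j$'s, and $m=m_n$ satisfies $m/n\to\tau\in(0,\infty)$. The true extended
parameter is $\xs=(\theta^\star,\log\{\Z(\psi)/\Z(\theta^\star)\})$. Set
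\[
u_\xi=\nabla_\xi\log r_\xi=\begin{pmatrix}\nabla_\theta\log h_\theta\\1\end{pmatrix},
\qquad u=u_{\xs},\qquad Q=r_{\xs}=\frac{f_{\theta^\star}}{f_\psi}.
\]
Symbols $\E$ and $\Var$ refer to $\Ps$, while $\E_\psi$ and $\Var_\psi$ refer to
$\Pp$. They are linked by
\begin{equation}
\E_\psi[Q\varphi]=\E[\varphi].\label{eq:change}
\end{equation}

\begin{description}
\item[(X2)] The sequence $(X_j)$ is a Harris ergodic, reversible and
geometrically ergodic Markov chain, with invariant distribution $\Pp$.
\end{description}
This includes IID sampling. We use (X2) only through two classical facts, valid
for any starting point. First, $m^{-1}\sum_{j\le m}g(X_j)\to\E_\psi[g]$ almost
surely for every $\Pp$-integrable $g$ \citep[Chapter 17]{mt}. Second, for every
$g$ with $\E_\psi\|g\|^2<\infty$,
\begin{equation}
Z^X_m(g):=\frac1{\sqrt m}\sum_{j=1}^m\{g(X_j)-\E_\psi[g]\}
\cvd\mathcal N\big(0,\boldsymbol\Gamma(g)\big),\label{eq:clt}
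\end{equation}
where $\boldsymbol\Gamma(g)=\Var_\psi(g)+2\sum_{i\ge1}\mathrm{Cov}(g(X_0),g(X_i))$
is computed at stationarity \citep{rr97,rr04}. We define $Z^Y_n$ in the same way
from the $Y_i$'s and $\E$.

\section{Asymptotics of the two estimators\label{sec:results}}

\subsection{Asymptotic normality}

The remaining assumptions are as follows.
\begin{description}
\item[(H4)] For $\Pp$-almost every $x$, the map $\theta\mapsto h_\theta(x)$ is
$C^2$ on a ball $B$ centred at $\theta^\star$. The Fisher information
$\Var(\nabla_\theta\log h_{\theta^\star})$ is invertible. Moreover
$\int c\,\sup_{B}h_\theta\,\mathrm d\mu<\infty$, where
\[
c=1+\sup_{B}\|\nabla_\theta\log h_\theta\|^2+\sup_{B}\|\nabla^2_\theta\log h_\theta\|.
\]
\item[(G2)] The estimator considered, $\hat\xi^{\mathrm{IS}}$ or
$\hat\xi^{\mathrm{NCE}}$, tends to $\xs$ in probability, and the gradient of its
objective function at the estimator is $\oP(n^{-1/2})$.
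\item[(I3)] $\E_\psi\big[Q^2\|u\|^2\big]<\infty$.
\end{description}
As the gradients in (G2) presuppose, the $\Pp$-null set on which $h_\psi$
vanishes or the regularity in (H4) fails is removed from $\X$. A function with
bounded logarithmic gradient cannot reach zero, so $h_\theta(x)$ is either
positive throughout $B$ or zero throughout $B$. In the second case its
logarithmic derivatives are set to zero.

For $t\ge0$, let
\[
\K_t=\E\left[\frac{uu^T}{1+tQ}\right].
\]
Under (H4) this matrix is finite. It is also positive definite: $v^T\K_tv=0$
forces $v^Tu=0$ almost surely, hence $v=0$, since the Fisher information is
invertible. The influence functions of MC-MLE and NCE are respectively
\begin{equation}
a=\K_0^{-1}u,\qquad b=\K_{1/\tau}^{-1}\,\frac uw,\qquad\text{where } w=1+Q/\tau.
\label{eq:ab}
\end{equation}
Both lie in $L^2(\Ps)$. Assumption (I3) says that $Qa\in L^2(\Pp)$, whereas
$Qb\in L^2(\Pp)$ follows from \eqref{eq:change} and $Q/w^2\le\tau$. We may thus
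define
\begin{equation}
\V(\varphi)=\Var(\varphi)+\tau^{-1}\boldsymbol\Gamma(Q\varphi),\qquad
\VIS=\V(a),\qquad\VNCE=\V(b).\label{eq:V}
\end{equation}
Factoring the constant matrices out of $\V(a)$ and $\V(b)$ gives exactly the
sandwich formulas of \citet[Theorem 4]{rdc}, in which $\K_0$, $\K_{1/\tau}$ and
$1/w$ are written $\mathbf J$, $\mathbf J_\tau$ and
$\tau f_\psi/(\tau f_\psi+f_\theta)$.

\begin{thm}[Theorem 4 of Riou-Durand and Chopin]\label{thm:clt}
Under (X2), (H4) and (G2),
\[
\sqrt n\,(\hat\xi^{\mathrm{NCE}}-\xs)\cvd\mathcal N(0,\VNCE).
\]
If (I3) holds too, then
$\sqrt n\,(\hat\xi^{\mathrm{IS}}-\xs)\cvd\mathcal N(0,\VIS)$.
\end{thm}

\subsection{Comparison of asymptotic variances}

\begin{thm}[Theorem 5 of Riou-Durand and Chopin, with the exact difference]
\label{thm:main}
Let the $X_j$'s be IID, and assume (H4) and (I3). Then, for every
$\tau\in(0,\infty)$,
\[
\VIS-\VNCE=\E\big[w\,(a-b)(a-b)^T\big]\succcurlyeq0.
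\]
\end{thm}

The statement concerns the full $(d+1)\times(d+1)$ matrices, so it covers $\nu$
as well as $\theta$. Riou-Durand and Chopin leave open how sharp the inequality
is. The identity shows that the directions in which NCE brings no gain do not
depend on $\tau$.

\begin{prop}\label{prop:eq}
In the setting of Theorem \ref{thm:main}, let $v\in\R^{d+1}$. Then
$v^T\VIS v=v^T\VNCE v$ if and only if $Q\,v^Ta$ is $\Ps$-almost surely equal to
a linear combination of the coordinates of $u$.
\end{prop}

For instance, the variances agree when $\Pp=\Ps$. In the truncated Gaussian
example of \citet[Section 5]{rdc}, the coordinates of $u$ are polynomials, while
$Q$ is the exponential of a non-constant polynomial and hence not a rational
function. There, $\VIS-\VNCE$ is positive definite whenever (I3) holds.

\section{An example with correlated simulations\label{sec:example}}

In their conclusion, Riou-Durand and Chopin conjecture that the comparison
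remains true when the $X_j$'s come from MCMC. Take $\X=\{-1,0,1\}$,
$h_\theta(x)=e^{\theta x}$, and $\Pp$ uniform. Given $z\in\X$ and
$\rho\in[0,1)$, consider the following chain. With probability $1-\rho$, the
next state is drawn from $\Pp$. With probability $\rho$, it is drawn uniformly
from whichever of $\{z\}$ and $\X\setminus\{z\}$ contains the current state.

\begin{prop}\label{prop:mcmc}
This example satisfies (X2), (H4) and (I3), and the exact maximisers satisfy
(G2). For every $\theta^\star\neq0$ and every $\tau\in(0,\infty)$, one can choose
$z$ and $\rho$ so that the NCE estimator of $\theta$ has a strictly larger
asymptotic variance than the MC-MLE.
\end{prop}

The correlation need not be strong. For $\theta^\star=\log2$, $\tau=1$ and
$z=-1$, the formulas of Appendix \ref{app:props} give the asymptotic variances
\[
\text{MC-MLE: }\ \frac{1225}{338}+\frac{\rho}{1-\rho}\Big(\frac{15}{13}\Big)^2,
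\qquad
\text{NCE: }\ \frac{1147}{326}+\frac{\rho}{1-\rho}\Big(\frac{213}{163}\Big)^2.
\]
These are about $3.62$ and $3.52$ in the IID case $\rho=0$, but $4.96$ and $5.23$
when $\rho=1/2$.

\section{Conclusion\label{sec:conclusion}}

With IID simulations, NCE stands to MC-MLE as weighted least squares stands to
ordinary least squares, with $w=1+Q/\tau$ in the role of the noise variance.
This accounts for the inequality and for its size. It also accounts for its
limits: the weight ignores autocorrelation, so it may be the wrong one for a
Markov chain. It would be useful to know for which samplers the ordering
survives.

\appendix
\section{Proofs}

\subsection{A technical lemma}

The following lemma serves only in Theorem \ref{thm:clt}, to allow $m/n$ to
differ from its limit.

\begin{lem}\label{lem}
Assume (X2). Let $\E_\psi\|g\|^2<\infty$, and let $k_n$ be measurable real
functions with $\sup|k_n|\to0$. Then $Z^X_{m}(k_ng)\to0$ in probability. The
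same holds for $Z^Y_n$ if $\E\|g\|^2<\infty$.
\end{lem}

\begin{proof}
We may take $g$ real-valued. For an IID sequence, the variance is at most
$\sup|k_n|^2$ times the second moment of $g$, which gives the result.

For a chain we use the Banach--Steinhaus theorem: a pointwise bounded family of
continuous linear maps from a Banach space to a topological vector space is
equicontinuous \citep[Theorem 2.6]{rudin}. Each map $k\mapsto Z^X_m(kg)$ is
linear and continuous from the bounded measurable functions, with the supremum
norm, to the random variables, with convergence in probability. For fixed $k$,
the sequence $(Z^X_m(kg))_m$ is bounded in probability by \eqref{eq:clt}. The
maps are therefore equicontinuous at $0$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}

For $t\ge0$, let
\[
s_{\xi,t}=\frac{u_\xi}{1+tr_\xi},\qquad
G_n(\xi,t)=\frac1n\sum_{i=1}^ns_{\xi,t}(Y_i)-\frac1m\sum_{j=1}^m(r_\xi s_{\xi,t})(X_j).
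\]
Then $\nabla\ell^{\mathrm{IS}}=G_n(\cdot,0)$ and
$\nabla\ell^{\mathrm{NCE}}=G_n(\cdot,n/m)$. Let $(\hat\xi,t_n,t^\star)$ stand for
either $(\hat\xi^{\mathrm{IS}},0,0)$ or $(\hat\xi^{\mathrm{NCE}},n/m,1/\tau)$.
Write $s=s_{\xs,t^\star}$, and $D$ for the Jacobian in $\xi$. With probability
tending to one,
\begin{equation}
G_n(\hat\xi,t_n)=G_n(\xs,t_n)+\mathbf H_n(\hat\xi-\xs),\qquad
\mathbf H_n=\int_0^1DG_n\big(\xs+\lambda(\hat\xi-\xs),t_n\big)\,\mathrm d\lambda.
\label{eq:taylor}
\end{equation}

We first find the limit of $\mathbf H_n$. The matrices
\[
Ds_{\xi,t}=\frac{Du_\xi}{1+tr_\xi}-\frac{tr_\xi}{(1+tr_\xi)^2}\,u_\xi u_\xi^T,
\qquad
D(r_\xi s_{\xi,t})=r_\xi\big(Ds_{\xi,t}+s_{\xi,t}u_\xi^T\big)
\]
are continuous in $(\xi,t)$, with operator norms at most $c$ and $2cr_\xi$. By
(H4), near $(\xs,t^\star)$ they have envelopes that are integrable under $\Ps$
and $\Pp$ respectively. Let $\omega_\eta(x)$ and $\omega'_\eta(x)$ be their
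oscillations over the $\eta$-neighbourhood of $(\xs,t^\star)$ in $\{t\ge0\}$. For
each small $\eta>0$, with probability tending to one,
\[
\|\mathbf H_n-DG_n(\xs,t^\star)\|
\le\frac1n\sum_{i=1}^n\omega_\eta(Y_i)+\frac1m\sum_{j=1}^m\omega'_\eta(X_j).
\]
The right-hand side converges to $\E[\omega_\eta]+\E_\psi[\omega'_\eta]$, which
tends to $0$ with $\eta$ by dominated convergence. So $\mathbf H_n$ has the same
limit in probability as $DG_n(\xs,t^\star)$. By the law of large numbers and
\eqref{eq:change}, this limit is
\[
\E[Ds]-\E_\psi\big[Q(Ds+su^T)\big]=-\E[su^T]=-\K_{t^\star}.
\]

We turn to the gradient. We have $s_{\xs,t_n}=(1+k_n)s$ with
$k_n=(t^\star-t_n)Q/(1+t_nQ)$. For MC-MLE, $k_n=0$; for NCE,
$\sup|k_n|\le|t^\star-t_n|/t_n\to0$. The centring terms of the two averages in
$G_n(\xs,t_n)$ are equal by \eqref{eq:change}. Hence, by Lemma \ref{lem},
\begin{align*}
\sqrt n\,G_n(\xs,t_n)
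&=Z^Y_n\big((1+k_n)s\big)-\sqrt{n/m}\;Z^X_m\big((1+k_n)Qs\big)\\
&=Z^Y_n(s)-\sqrt{n/m}\;Z^X_m(Qs)+\oP(1).
\end{align*}
The required second moments are those checked after \eqref{eq:ab}, because
$\K_{t^\star}^{-1}s$ is $a$ or $b$; only $a$ needs (I3). The two samples being
independent, this expression converges in distribution to $\mathcal N(0,\V(s))$.
By (G2), \eqref{eq:taylor} and Slutsky's lemma,
$\sqrt n(\hat\xi-\xs)\cvd\mathcal N\big(0,\V(\K_{t^\star}^{-1}s)\big)$. \qed

\subsection{Proof of Theorem \ref{thm:main}\label{app:main}}

Let $\delta=a-b$. By \eqref{eq:ab}, $\E[au^T]$ and $\E[bu^T]$ both equal the
identity matrix, so $\E[\delta u^T]=0$. The constant $1$ is a coordinate of $u$,
and $wb=\K_{1/\tau}^{-1}u$. Therefore
\begin{equation}
\E[\delta]=0,\qquad\E[w\,\delta b^T]=0.\label{eq:orth}
\end{equation}
For IID simulations $\boldsymbol\Gamma=\Var_\psi$, so \eqref{eq:change} and
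\eqref{eq:V} give, for $\varphi\in\{a,b\}$,
\begin{equation}
\V(\varphi)=\E[w\,\varphi\varphi^T]-(1+\tau^{-1})\,\E[\varphi]\,\E[\varphi]^T.
\label{eq:quad}
\end{equation}
Pass from $\varphi=b$ to $\varphi=b+\delta$. By \eqref{eq:orth}, the last term is
unchanged and the first increases by $\E[w\,\delta\delta^T]$. \qed

\subsection{Proofs of Propositions \ref{prop:eq} and \ref{prop:mcmc}\label{app:props}}

\begin{proof}[Proof of Proposition \ref{prop:eq}]
Let $L$ be the span of the coordinates of $u$. Since $v^Ta$ and $w\,v^Tb$ belong
to $L$, the condition $Q\,v^Ta\in L$ is equivalent to $w\,v^T\delta\in L$. If it
holds, then $\E[\delta u^T]=0$ gives $\E[w(v^T\delta)^2]=0$. Conversely, if this
expectation vanishes, then $w\,v^T\delta=0\in L$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mcmc}]
The transition matrix is symmetric with positive entries, which gives (X2).
Assumptions (H4) and (I3) are immediate. Both objective functions are concave.
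As the empirical frequencies converge, they converge locally uniformly to
concave limits, whose gradients vanish at $\xs$ and whose Hessians there are
$-\K_0$ and $-\K_{1/\tau}$. Maximisers thus exist eventually and tend to $\xs$,
which gives (G2).

Here $u=(x,1)^T$. Let $\alpha$ and $\beta$ be the first coordinates of $a$ and
$b$. Since $\E[au^T]$ and $\E[bu^T]$ are the identity, $\E[\alpha]=\E[\beta]=0$
and $\alpha(x)=(x-\E[Y])/\Var(Y)$. Suppose that $\alpha=\beta$. Then $w\alpha$ is
affine, hence so is $Q\alpha$. Having mean zero under the uniform distribution,
$Q\alpha$ would vanish at $0$. This is impossible, because $\E[Y]\neq0$ when
$\theta^\star\neq0$. So $\alpha\ne\beta$, and as $\alpha-\beta$ is orthogonal to
the affine function $\alpha$,
\[
\E[\beta^2]=\E[\alpha^2]+\E[(\alpha-\beta)^2]>\E[\alpha^2].
\]
We may therefore choose $z$ with $\beta(z)^2>\alpha(z)^2$.

If $\E_\psi[g]=0$ and $i\ge1$, the conditional mean of $g(X_i)$ given $X_0$ is
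$\rho^ig(z)$ when $X_0=z$, and $-\rho^ig(z)/2$ otherwise. The autocovariance at
lag $i$ is thus $\rho^ig(z)^2/2$, and
\[
\boldsymbol\Gamma(g)=\Var_\psi(g)+\frac{\rho}{1-\rho}\,g(z)^2.
\]
Take $g=Q\alpha$ and $g=Q\beta$, and use Theorem \ref{thm:main} for the terms
free of $\rho$:
\[
\V(\alpha)-\V(\beta)=\E\big[w(\alpha-\beta)^2\big]
-\frac{\rho}{1-\rho}\,\frac{Q(z)^2}{\tau}\big\{\beta(z)^2-\alpha(z)^2\big\}.
\]
Neither $\alpha$ nor $\beta$ depends on $\rho$, so this is negative for $\rho$
close enough to $1$.
\end{proof}

\end{document}
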